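# Uniqueness of Optimal Locations for Several Compressor Stations on a Pipeline with Uncertain Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the placement of $N$ compressor stations on a pipe with stationary gas flow and one random load. The control cost is minimized subject to the constraint that the pressure bounds hold with probability at least $\alpha$. Gugat, Schuster and Sokolowski proved that the optimum is unique for one station, a Gaussian load and $\alpha>1/2$.

We prove uniqueness for every $\alpha\in(0,1)$ and every load that has a log-concave density or whose logarithm has one, provided that the problem is feasible and compression is needed. The result holds for one station with any inlet pressure within the bounds. It holds for any number of stations if the inlet pressure equals the upper bound, for a class of costs that includes the quadratic one. In this case we also determine the form of the optimal design.

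The condition on the inlet pressure is sharp. For every smaller inlet pressure and all large $N$, there are a Gaussian load and a pipe length for which the problem with quadratic cost has two solutions.

**Keywords:** Gas Networks; Compressor Location; Probabilistic Constraints; Log-concave Distributions; Uniqueness

**Subject Classification:** 90B15, 90C15, 90C26.

## 1 Introduction and Motivation

A long gas pipeline needs several compressor stations to make up for the pressure lost through friction. Their sites have to be chosen before the demand is known. A high demand pushes the pressure in front of a station below its lower bound. A low demand pushes the pressure behind it above its upper bound. Choosing sites and compression ratios that balance these two risks is a non-convex problem with a probabilistic constraint.

For a known flow, André and Bonnans [1] studied when the engineering rule of equidistant stations with equal pressures is optimal. For fixed sites on a tree, Misra et al. [7] used logarithmic variables to turn the choice of the ratios into a geometric program. Stationary networks with random loads and fixed sites were analyzed in [2, 3, 9].

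The location problem under a probabilistic constraint is due to Gugat, Schuster and Sokolowski [4]. They prove the existence of solutions on pipes and on networks. Their uniqueness result [4, Theorem 11] covers one station, a Gaussian load and $\alpha>1/2$. By [4, Remark 12] it extends to certain other distributions if $\alpha$ is large enough. We know of no uniqueness result for several stations in this setting.

Our main result, Theorem 4, removes the restriction on $\alpha$ and covers all loads $\xi$ for which $\xi$ or $\log\xi$ has a log-concave density. If the gas enters at the maximal pressure, it also covers any number of stations. With one station, the optimal cost determines the ratio and only a location remains to be found. With several stations, the cost can be divided among them in many ways, and the best division depends on the range of loads to be served.

From [4] we take the idea of describing the feasible loads by an interval and of improving on two solutions by an intermediate one. For log-concave densities, the intervals of probability at least $\alpha$ form a convex set of endpoint pairs (see [8] and [5, Lemma 2]). Our argument rests on two other inequalities. The first interpolates the relative widths of such intervals geometrically. The second states that, along the relevant designs of fixed cost, the squared capacity of the pipe is concave in the logarithm of a relative width.

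Section 2 introduces the model and eliminates the locations. Section 3 contains the uniqueness theorem and an example. Section 4 shows that the assumption on the inlet pressure is necessary.

## 2 Compressor Stations on a Single Pipe

### 2.1 The Model and a Reduction to Intervals of Loads

We use the stationary model of [4]. Let a length $L>0$, a friction constant $\phi>0$, bounds $0<p_{\min}<p_{\max}$ and an inlet pressure $p_0\in[p_{\min},p_{\max}]$ be given. We measure pressures in units of $p_{\max}$, which rescales $\phi$, and put
$$a=p_{\min}^2\in(0,1),\qquad Q_0=p_0^2\in[a,1].$$

A *design* $(u,x)$ consists of ratios $u_1,\dots,u_N\ge1$ and locations $0=x_0\le x_1\le\dots\le x_N\le x_{N+1}=L$. For a load $b\in\mathbb R$ put $s=\phi b|b|$. The squared pressures in front of and behind the stations are given by
$$\pi_0^+=Q_0,\qquad \pi_i^-=\pi_{i-1}^+-s(x_i-x_{i-1})\quad(1\le i\le N+1),\qquad \pi_i^+=u_i\pi_i^-\quad(1\le i\le N).$$
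The design *serves* $b$ if all these numbers lie in $[a,1]$. Equivalently, the pressure bounds hold on the whole pipe. Let $M(u,x)$ be the set of served loads.

For a random load $\xi$ and $\alpha\in(0,1)$ we consider
$$
\text{(OPT)}\qquad \min_{u,x}\ J(u)=\sum_{i=1}^N c(u_i)\qquad\text{s.t.}\qquad \mathbb P\big(\xi\in M(u,x)\big)\ge\alpha .
$$
For $N=1$ and $c(u)=u^2$ this is problem (OPT 2) of [4]. We assume the following throughout.

**(C)** The cost $c$ is in $C^2([1,\infty))$, the function $\psi(u)=uc'(u)$ is positive and strictly increasing, and $\psi(u)/u^2$ is non-increasing.

**(D)** Either $\xi$ has a log-concave density, or $\xi>0$ and $\log\xi$ has a log-concave density.

Assumption (C) holds for $c(u)=u^\gamma$ with $0<\gamma\le2$, which includes the exponent of adiabatic compression. Assumption (D) holds for Gaussian, truncated Gaussian, uniform, logistic, Laplace, chi, lognormal, gamma, Weibull and Pareto distributions.

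We write
$$Q_i=Q_0u_1\cdots u_i,\qquad e_i=1-\frac1{u_i},\qquad \tau_i=\sum_{j=1}^i\frac{x_j-x_{j-1}}{Q_{j-1}}.$$
Induction and summation by parts give
$$\pi_i^-=Q_{i-1}(1-s\tau_i),\qquad \pi_i^+=Q_i(1-s\tau_i),\qquad L=Q_N\tau_{N+1}-\sum_{i=1}^Ne_iQ_i\tau_i.\tag{1}$$
So $M(u,x)$ is a compact interval or empty. If $Q_N>1$, it contains only positive loads. If $Q_N\le1$, every served load satisfies
$$Q_N-1\le s\tilde L\le Q_N-a,\qquad\text{where }\tilde L=Q_N\tau_{N+1}\ge L,\tag{2}$$
and hence satisfies the same inequalities with $L$ in place of $\tilde L$.

For an interval $[l,h]$ with $0<l<h$ we put $\rho=h^2/l^2$ and call $\kappa=\rho-1$ its *spread*. Define
$$G_i(u,\kappa)=\kappa(Q_i-1)+au_i-1,\qquad \beta(u)=\sum_{i=1}^Ne_i(Q_i-1)_+,\qquad \Lambda(u,\kappa)=Q_N-a-\rho\beta(u).$$

**Lemma 1.** *Let $0<l<h$.*

*(i) If $[l,h]\subseteq M(u,x)$, then*
$$G_i(u,\kappa)\le0\quad(1\le i\le N),\qquad \phi Lh^2\le\Lambda(u,\kappa).\tag{3}$$
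*If the last inequality is an equality and all $u_i>1$, then $x$ is determined by*
$$\tau_i=\frac{(1-1/Q_i)_+}{\phi l^2}\qquad(1\le i\le N).\tag{4}$$

*(ii) If (3) holds, then some design with cost at most $J(u)$ serves $[l,h]$.*

*Proof.* For positive loads the pressure falls between the stations. By (1), the design serves $[l,h]$ if and only if
$$\phi l^2\tau_i\ge1-\frac1{Q_i}\quad(i\le N),\qquad \phi h^2\tau_i\le1-\frac a{Q_{i-1}}\quad(i\le N+1).\tag{5}$$

(i) From (5) we get $\rho(1-1/Q_i)\le1-a/Q_{i-1}$, which is $G_i\le0$. Now insert the upper bound for $\tau_{N+1}$, and the lower bounds for $\tau_1,\dots,\tau_N$ from (5) and $\tau_i\ge0$, into the formula for $L$ in (1). This gives $\phi Lh^2\le\Lambda$. If all $e_i>0$, equality forces (4).

(ii) Define $\tau_1,\dots,\tau_N$ by (4) and put $\tau_{N+1}=(1-a/Q_N)/(\phi h^2)$. Since $G_i\le0$, these numbers satisfy (5) and are non-decreasing. They describe a design that serves $[l,h]$ on a pipe of length $\Lambda/(\phi h^2)\ge L$. Cut this pipe at $L$, and put the stations that are cut off at $L$ with ratio $1$. $\square$

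We call $(u,l,h)$ an *admissible triple* if $0<l<h$, if (3) holds, and if $\mathbb P(l\le\xi\le h)\ge\alpha$. We say that *compression is needed* if $u=(1,\dots,1)$ is not admissible for (OPT). This does not depend on $x$.

**Lemma 2.** *Let (OPT) be feasible and let compression be needed. Then (OPT) has a solution. If $J^*$ is the optimal value, every admissible triple has $J(u)\ge J^*$. The admissible triples with $J(u)=J^*$, which we call optimal, satisfy*
$$\phi Lh^2=\Lambda(u,\kappa).\tag{6}$$
*Every solution with $Q_N>1$ yields an optimal triple with $[l,h]=M(u,x)$.*

*Proof.* Existence is shown as in [4, Theorem 10]. An admissible design has $u_i\le1/a$. The condition $b\in M(u,x)$ is closed in $(u,x,L)$, so the probability is upper semicontinuous in $(u,x,L)$ by Fatou's lemma. Hence the admissible set is compact.

The bound $J(u)\ge J^*$ and the last assertion follow from Lemma 1. If (6) failed for an optimal triple, we could slightly decrease some $u_i>1$. This increases none of the $G_j$, so we would obtain an admissible triple with cost below $J^*$. $\square$

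### 2.2 Intervals of Prescribed Probability

Apart from the existence of a density, the next lemma is all that we need from (D).

**Lemma 3.** *Let $[l_0,h_0]$ and $[l_1,h_1]$ be intervals in $(0,\infty)$ with probability at least $\alpha$ and spreads $\kappa_0,\kappa_1$. Then there is an interval $[l,h]\subset(0,\infty)$ with probability at least $\alpha$ such that*
$$h\le\frac{h_0+h_1}2,\qquad \kappa=\sqrt{\kappa_0\kappa_1}.$$

*Proof.* It suffices to achieve $\kappa\le\sqrt{\kappa_0\kappa_1}$, since we can then lower $l$. We may also shrink the given intervals so that they lie in the support and have probability exactly $\alpha$.

We begin with an observation. Call a positive continuous function $g$ on an interval *regular* if it is $C^1$ in the interior and the positive part of $-(\log g)'$ is non-increasing. For regular $g$ and $h_0\le h_1$ in its domain, there is $h$ with
$$h\le\frac{h_0+h_1}{2},\qquad g(h)\le\sqrt{g(h_0)g(h_1)}.\tag{7}$$
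Indeed, for some $h_*$ the function $\log g$ is convex and decreasing on $[h_0,h_*]$ and non-decreasing on $[h_*,h_1]$. So $\log g(\min\{\cdot,h_*\})$ is a convex minorant of $\log g$, and we can take $h=\min\{(h_0+h_1)/2,h_*\}$.

Now let $f$ be any log-concave density. Its intervals of probability $\alpha$ inside the support form a continuous family $[l(h),h]$. In the interior of the parameter range we have $l'=R:=f(h)/f(l)$. Put $w=h-l$, and let $S$ be the slope of the chord of $\log f$ over $[l,h]$. By concavity, $S$ is non-increasing in $h$. Moreover
$$R=e^{Sw},\qquad w'=1-R.$$
Thus $w$ is non-increasing where $S\ge0$ and non-decreasing where $S\le0$. It follows that $R$ is non-increasing everywhere. The function
$$-(\log w)'=\frac{R-1}{w}=\int_0^Se^{wy}\,dy$$
is positive exactly where $S>0$, and it is non-increasing there. So $w$ is regular.

On the range where $l>0$, the relative width $\theta=w/l$ satisfies
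$$-(\log\theta)'=\frac{R-1}w+\frac Rl=\frac{R(1+\theta)-1}{w}.\tag{8}$$
This is positive exactly where $hf(h)>lf(l)$. Since $\log(yf(y))$ is concave, that set is an initial part of the range, and $\theta$ decreases on it. On this part, the middle expression in (8) is non-increasing where $S\ge0$, and the last expression is non-increasing where $S\le0$. So $\theta$ is regular as well.

If $\xi$ has a log-concave density, we apply (7) to $\theta$ and use $\kappa=2\theta+\theta^2$. If $\log\xi$ has one, we apply (7) to its width $w=\log(h/l)$. This gives $h\le\sqrt{h_0h_1}\le(h_0+h_1)/2$, and we use $\kappa=e^{2w}-1$. In both cases $\kappa$ is a power series in the width with non-negative coefficients. The Cauchy–Schwarz inequality then gives $\kappa\le\sqrt{\kappa_0\kappa_1}$. $\square$

## 3 Uniqueness of the Optimal Compressor Locations

### 3.1 The Main Result

**Theorem 4.** *Let $\alpha\in(0,1)$, and let (C) and (D) hold. Assume that (OPT) is feasible and that compression is needed.*

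*(i) If $N=1$, then (OPT) has exactly one solution, for any $p_0\in[p_{\min},p_{\max}]$.*

*(ii) If $p_0=p_{\max}$, then (OPT) has exactly one solution, for any $N\ge1$. For some $k\in\{1,\dots,N\}$ it satisfies*
$$u_1=\dots=u_k>u_{k+1}>\dots>u_N>1,\qquad x_i-x_{i-1}=\frac{1-1/u_i}{\phi l^2}\quad(1\le i\le N),$$
*where $l>0$ is the smallest served load.*

So the first $k$ stations are identical and equally spaced, and the remaining ones become weaker and closer together. The proof uses an elementary inequality.

**Lemma 5.** *Let $0<B\le r<1$ and $B\sigma\ge1$. Put $A=1+r+r^2-B\sigma$ and $\Theta=\sigma+\frac1{2(\sigma-1)}$. Then $(1-r)A_+^2\le(1-B)\Theta$.*

*Proof.* Suppose that the inequality fails. Then $0<A\le2r$. Since $\Theta\ge1+\sqrt2>12/5$, we obtain
$$1-B<\tfrac53r^2(1-r)\le\tfrac59(2+r)(1-r).$$
With $\sigma'=\min\{\sigma,9/5\}$ it follows that
$$A\le1+r+r^2-B\sigma'=3-\sigma'-(2+r)(1-r)+\sigma'(1-B)\le3-\sigma'.$$
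If $\sigma\ge9/5$, then $A^2\le36/25<\Theta$. Otherwise $y=\sigma-1$ lies in $(0,4/5)$, and
$$2y\big(\Theta-(3-\sigma)^2\big)=(1-3y)^2+y^2(1-2y)\ge0.$$
The sign is clear for $y\le1/2$. For $y\ge1/2$ it follows from $3y-1\ge y$. In both cases $A^2\le\Theta$. Since $1-r\le1-B$, the inequality holds after all, which is a contradiction. $\square$

The proof of Theorem 4 has six parts. Part I gives a criterion for uniqueness, and Part II treats one station. Parts III to VI verify the criterion for $N$ stations.

*Proof of Theorem 4, Part I: a criterion.* Suppose that for every optimal triple, with spread $\kappa_1$ say, there is a family $u(\kappa)\in(1,\infty)^N$, $0<\kappa\le\kappa_1$, with the following properties.

- (a) $J(u(\kappa))=J^*$ and $G_i(u(\kappa),\kappa)\le0$ for all $i$.
- (b) Every optimal triple with spread $\kappa\le\kappa_1$ has the ratios $u(\kappa)$.
- (c) $H(t)=\Lambda(u(e^t),e^t)$ is concave and strictly decreasing for $t\le\log\kappa_1$.

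Then any two solutions with $Q_N>1$ coincide. To see this, let $[l_0,h_0]$ and $[l_1,h_1]$ be their served intervals, with spreads $\kappa_0\le\kappa_1$. By (b) and (6) we have $\phi Lh_j^2=H(\log\kappa_j)$.

If $\kappa_0=\kappa_1$, then the ratios and the intervals agree, and so do the locations by (4).

If $\kappa_0<\kappa_1$, then $h_0\ne h_1$ by (c). The interval of Lemma 3 then satisfies
$$\phi Lh^2<\phi L\,\frac{h_0^2+h_1^2}2=\frac{H(\log\kappa_0)+H(\log\kappa_1)}2\le H(\log\kappa).$$
By (a), the triple $(u(\kappa),l,h)$ is optimal. This contradicts (6).

*Proof of Theorem 4, Part II: one station.* Since $c$ is strictly increasing, all solutions have the same ratio $u>1$.

If $Q_1>1$, we take the constant family $u(\kappa)=u$. The function $G_1$ is increasing in $\kappa$, and $H(t)=Q_1-a-(1+e^t)\beta(u)$ with $\beta(u)>0$. So Part I applies.

Let $Q_1\le1$, and suppose that a solution has $x_1>0$. Then $\tilde L=L+(u-1)x_1>L$ in (2). For $1\le u'<u$, a station at $0$ with ratio $u'$ serves exactly the loads with
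$$Q_0u'-1\le sL\le Q_0u'-a.$$
By (2), this set contains $M(u,x)$ if $u'$ is close to $u$. This contradicts optimality. Hence $x_1=0$, and (i) is proved.

*Proof of Theorem 4, Part III: the form of the ratios.* From now on $Q_0=1$. Every solution then has $Q_N>1$. Since $\sum_ie_iQ_i=Q_N-1$, we have
$$\beta=Q_N-1-\sum_ie_i,\qquad \Lambda=1-a-\kappa(Q_N-1)+\rho\sum_ie_i.\tag{9}$$
We use the variables $z_i=\log u_i$ and $Z_i=\log Q_i$, as in the geometric programs of [7].

The condition $G_i\le0$ is equivalent to $Q_i\le\Gamma(Q_{i-1})$, where
$$\Gamma(Q)=\frac{\rho Q}{a+\kappa Q}.$$
For $Q\ge1$ the function $\Gamma$ is strictly increasing in $Q$ and decreasing in $\kappa$. With $Q_*=(\rho-a)/\kappa>1$ we have $Q<\Gamma(Q)<Q_*$ for $1\le Q<Q_*$.

For $1\le v\le\Gamma(1)$ define ratios $U(v,\kappa)$ recursively by
$$Q_i=\min\{vQ_{i-1},\Gamma(Q_{i-1})\}.$$
Each $Q_i$ is continuous, non-decreasing in $v$ and non-increasing in $\kappa$. For $v>1$ the $Q_i$ are strictly increasing in $i$, so the numbers $\Gamma(Q_{i-1})/Q_{i-1}$ are strictly decreasing. Let $k\ge1$ be the largest $i\le N$ with
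$$\kappa(v^i-1)+av\le1.\tag{10}$$
Then $U(v,\kappa)$ satisfies all constraints $G_i\le0$, and
$$v=u_1=\dots=u_k>u_{k+1}>\dots>u_N>1,\qquad G_i=0\ \text{ for }i>k.\tag{11}$$

We use the standard inequality from majorization theory (see [6]). For a convex differentiable function $g$, the tangent inequality and summation by parts give
$$\sum_ig(z_i)-\sum_ig(\hat z_i)\ge\sum_{i<N}\big(g'(\hat z_i)-g'(\hat z_{i+1})\big)(Z_i-\hat Z_i)+g'(\hat z_N)(Z_N-\hat Z_N).\tag{12}$$
The inequality is strict if $g$ is strictly convex and $z\ne\hat z$. By (C), the function $g(z)=c(e^z)$ is increasing and strictly convex. So (12) shows that $J(U(v,\kappa))$ is strictly increasing in $v$ and non-increasing in $\kappa$.

We claim that *every optimal triple has ratios of the form $U(v,\kappa)$ with $v>1$.* Its value $Q_N$ exceeds $1$. It is at most the $N$-th iterate of $\Gamma$ at $1$, which is the value of $Q_N$ for $U(\Gamma(1),\kappa)$. Hence there is $v>1$ such that $\hat u=U(v,\kappa)$ has $\hat Q_N=Q_N$.

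If $i>k$ and $Q_i\ge\hat Q_i$, then
$$\Gamma(Q_{i-1})\ge Q_i\ge\hat Q_i=\Gamma(\hat Q_{i-1}).$$
By backward induction, $Q_i\ge\hat Q_i$ for $k\le i\le N$. The terms with $i<k$ in (12) vanish, so its right-hand side is non-negative for every convex $g$.

Taking $g(z)=e^{-z}$ and using (9), we get $\Lambda(\hat u,\kappa)\ge\Lambda(u,\kappa)$. So $(\hat u,l,h)$ is admissible. Taking $g(z)=c(e^z)$, we get $J(\hat u)<J(u)$ unless $u=\hat u$. This proves the claim.

Together with (4), (6) and (11), the claim gives the asserted form of every solution. It remains to prove uniqueness.

*Proof of Theorem 4, Part IV: the curve of constant cost.* Fix an optimal triple with ratios $U(v_1,\kappa_1)$. For $\kappa\le\kappa_1$ the vector $U(v_1,\kappa)$ is defined, and
$$J(U(1,\kappa))<J^*\le J(U(v_1,\kappa)).$$
So there is a unique $v(\kappa)$ with $J(U(v(\kappa),\kappa))=J^*$. The function $v$ is continuous and non-decreasing. The family $u(\kappa)=U(v(\kappa),\kappa)$ satisfies (a), and it satisfies (b) by Part III.

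By (10), the index $k$ is non-increasing along this family. So the range of $t=\log\kappa$ splits into finitely many intervals on which $k$ is constant. We call their interiors *pieces*.

For fixed $k$ we have the smooth formulas $Q_i=v^i$ for $i\le k$ and $Q_i=\Gamma(Q_{i-1})$ for $i>k$. With $\psi_i=\psi(u_i)$ and $\psi_{N+1}=0$, they give
$$\partial_vJ=\sum_i(\psi_i-\psi_{i+1})\,\partial_vZ_i>0.$$
By the implicit function theorem, the family is $C^2$ on each piece.

Let a dot denote $d/dt$, and put
$$\zeta_i=\dot z_i,\qquad m_i=\kappa Q_i,\qquad B_i=au_i,$$
so that $G_i=m_i+B_i-\rho$. On each piece we have
$$\sum_i\psi_i\zeta_i=0,\qquad \zeta_1=\dots=\zeta_k\ge0,\qquad \zeta_i<0\ \text{ for }i>k.\tag{13}$$
The first relation holds because the cost is constant, and the second because $v$ is non-decreasing. For the third, differentiating $G_{k+1}=0$ gives
$$\rho\zeta_{k+1}=-\kappa(Q_{k+1}-1)-m_{k+1}k\zeta_1<0.$$
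For $k<i<N$, the equations $G_i=G_{i+1}=0$ give $e_{i+1}=a(u_i-1)/\rho$. So $\zeta_i<0$ implies $\zeta_{i+1}<0$.

*Proof of Theorem 4, Part V: the multipliers.* At a point $U(v,\kappa)$ with $v>1$, define $\lambda,\nu_1,\dots,\nu_N$ by
$$B_j\nu_j=\rho(e_1-e_j)+\lambda(\psi_1-\psi_j)+\sum_{i<j}\nu_im_i\qquad(1\le j\le N),\tag{14}$$
$$\lambda\psi_1+\sum_i\nu_im_i=\frac{\rho}{u_1}-m_N.\tag{15}$$
Solving (14) recursively gives $\nu_j=\nu_j^0+\lambda\nu_j^1$. Here $\nu_j^0,\nu_j^1\ge0$ do not depend on $\lambda$, and they vanish for $j\le k$. Equation (15) then reads
$$\lambda\Big(\psi_1+\sum_i\nu_i^1m_i\Big)=\rho\,\omega,\qquad \omega=\frac1{u_1}-\frac{m_N}\rho-\sum_i\nu_i^0\frac{m_i}\rho .$$
So the multipliers are well defined and continuous, and $\lambda$ has the sign of $\omega$.

For the Lagrangian $\mathcal L=\Lambda-\lambda J-\sum_i\nu_iG_i$, equations (9), (14) and (15) give
$$\frac{\partial\mathcal L}{\partial z_j}=\frac\rho{u_j}-m_N-\lambda\psi_j-\sum_{i\ge j}\nu_im_i-\nu_jB_j=0.\tag{16}$$

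We show that $\lambda\ge0$ along the whole family. First consider $\kappa=\kappa_1$. If $v$ is slightly decreased from $v_1$, then $k$ does not change, and (16) gives $\partial_v\Lambda=\lambda\,\partial_vJ$ for this variation. If $\lambda$ were negative, the variation would raise $\Lambda$ and lower $J$, contrary to Lemma 2. Hence $\omega\ge0$ at $\kappa_1$.

Next consider a piece. By (13), for $j>k$ the non-negative quantities $e_1-e_j$, $\rho/B_j$ and $m_j/\rho=1-B_j/\rho$ are non-decreasing in $\kappa$. By induction, so is
$$\nu_j^0=\frac\rho{B_j}\Big(e_1-e_j+\sum_{i<j}\nu_i^0\frac{m_i}\rho\Big).$$
Also $m_N/\rho$ is non-decreasing if $k=N$, since it then equals $v^N\kappa/\rho$. Thus $\omega$ is non-increasing on each piece, and by continuity on all of $(0,\kappa_1]$. It follows that $\lambda\ge0$ and $\nu_j\ge0$ throughout.

We also need two lower bounds. For $i>k$ put $d_i=e_1-e_i>0$. Then
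$$B_i\nu_i\ge d_i,\qquad \nu_i\ge d_i+\frac{d_i^2}{2e_i}.\tag{17}$$
The first bound is immediate from (14). For the second, let $k\le j<N$. Subtracting consecutive equations in (14) and using $\nu_jG_j=0$, we find
$$B_{j+1}\nu_{j+1}\ge\rho\,(\nu_j+e_j-e_{j+1}).$$
From $G_{j+1}=0$ and $G_j\le0$ we get
$$\rho e_{j+1}=\rho-a-m_j\ge B_j-a=B_je_j\ge B_{j+1}e_j.$$
Combining the two inequalities gives
$$\nu_{j+1}e_{j+1}\ge\nu_je_j+e_j(e_j-e_{j+1})\ge\nu_je_j+\tfrac12(e_j^2-e_{j+1}^2).$$
Since $\nu_k=0$ and $e_k=e_1$, summation yields $\nu_ie_i\ge(e_1^2-e_i^2)/2=d_ie_i+d_i^2/2$. This is the second bound.

*Proof of Theorem 4, Part VI: concavity.* Fix $t$ in a piece and freeze the multipliers at their values at $t$. Near $t$, the Lagrangian along the family equals $H-\lambda J^*$. By (16),
$$\dot H=\partial_t\mathcal L=-\kappa\beta-\kappa\sum_i\nu_i(Q_i-1)<0.$$
The right-hand side is continuous across the endpoints of the pieces. So $H$ is $C^1$ and strictly decreasing, and it suffices to prove $\ddot H\le0$ on each piece.

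Again by (16), $\ddot H$ is the Hessian of $\mathcal L$ with respect to $(z,t)$, evaluated in the direction $(\zeta,1)$. Using (9), we obtain
$$
\begin{aligned}
-\ddot H={}&m_N(1+\dot Z_N)^2-\kappa-\kappa\sum_ie_i-2\kappa\sum_i\frac{\zeta_i}{u_i}+\rho\sum_i\frac{\zeta_i^2}{u_i}\\
&+\lambda\sum_iu_i\psi'(u_i)\zeta_i^2+\sum_i\nu_i\Big(m_i(1+\dot Z_i)^2-\kappa+B_i\zeta_i^2\Big).
\end{aligned}
$$
Multiplying (16) by $\zeta_j$, summing and using (13) gives
$$m_N\dot Z_N+\sum_i\nu_im_i\dot Z_i=\rho\sum_i\frac{\zeta_i}{u_i}-\sum_i\nu_iB_i\zeta_i.$$
We insert this identity and use $m_N-\kappa-\kappa\sum_ie_i=\kappa\sum_ie_i(Q_i-1)$. We drop all square terms except $\sum_i\zeta_i^2/u_i$. Finally we subtract $2\sum_i\psi_i\zeta_i/(u_1\psi_1)$, which is zero. The result is
$$-\ddot H\ge\sum_iT_i,\qquad T_i=\frac{\zeta_i^2}{u_i}+2\zeta_i\Big(\frac1{u_i}-\frac{\psi_i}{u_1\psi_1}-\nu_iB_i\Big)+\kappa(Q_i-1)(e_i+\nu_i).$$

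For $i\le k$ the middle term vanishes, so $T_i\ge0$.

For $i>k$ put $r=u_i/u_1<1$, $B=B_i$ and $\sigma=\nu_i/d_i$. Then $d_i=(1-r)/u_i$ and $\kappa(Q_i-1)=1-B$. Also $B\le r$, because $G_1\le0$ implies $au_1\le1$. By (17),
$$B\sigma\ge1,\qquad \frac{e_i}{d_i}\ge\frac1{2(\sigma-1)}.$$
By (C) we have $\psi_i/\psi_1\ge r^2$. Hence the bracket in $T_i$ is at most $(1-r^3)/u_i-\nu_iB=d_iA$, with $A$ as in Lemma 5. Since $\zeta_i<0$, minimizing over $|\zeta_i|$ gives
$$T_i\ge\frac{\zeta_i^2}{u_i}-2|\zeta_i|\,d_iA+(1-B)\,d_i\,\Theta\ge d_i\Big((1-B)\Theta-(1-r)A_+^2\Big).$$
This is non-negative by Lemma 5. So (c) holds, and Part I completes the proof. $\square$

If the inlet pressure can be chosen at no cost, the assumption $p_0=p_{\max}$ is automatically satisfied at the optimum.

**Corollary 6.** *Assume (C) and (D), and let $p_0\in[p_{\min},p_{\max}]$ be an additional variable in (OPT). Suppose that this problem is feasible and that compression is needed for every $p_0$. Then, for any $N$, it has exactly one solution, and this solution has $p_0=p_{\max}$.*

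*Proof.* By (2), a design with $Q_N\le1$ serves only loads that the pipe without compression serves with squared inlet pressure $Q_N$. So every admissible design has $Q_N>1$ and yields an admissible triple.

If $Q_0<1$, replace each $Q_i$, $0\le i\le N$, by $\max\{Q_i,1\}$. No ratio increases and at least one decreases. The value $Q_N$ is unchanged, $\beta$ does not increase, and $G_i\le0$ still holds. By Lemma 1 there is a strictly cheaper admissible design with $p_0=p_{\max}$. Now Theorem 4 (ii) applies. $\square$

**Remark 7.** Theorem 4 also covers a linear graph with several consumers whose loads are fixed positive multiples of one variable $\xi$, if stations may be placed anywhere. If edge $e$ has friction constant $\phi_e$ and flow $\gamma_e\xi$, then the coordinate $\int\phi_e\gamma_e^2\,dx$ turns the graph into a single pipe.

### 3.2 A Numerical Example with Two Stations

The case $k<N$ in Theorem 4 does occur. As in [4], take $p_{\min}=40$ bar, $p_{\max}=60$ bar, $c(u)=u^2$, and $\phi=3.0179\cdot10^4$ in SI units before rescaling. Let $p_0=p_{\max}$, $N=2$ and $\alpha=0.9$, and let $\xi$ be uniform on $[180,200]$. The interval $[180,198]$ has spread $0.21$. Put
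$$u^*=U(5/3,\,0.21)=(5/3,\ 99/65),$$
and choose $L\approx34.45$ km so that $\phi L\cdot198^2=\Lambda(u^*,0.21)\approx1.132$. Equations (14) and (15) give $\lambda\approx0.022$ and $\nu_2\approx0.131$.

Every admissible triple $(u,l,h)$ has $h\ge198$ and $l\le h-18$. By convexity of $h^2/(h-18)^2$, this implies
$$(0.21-\kappa)_+\le0.0013\,(h-198).$$
Moreover $\beta(u)\le Q_2-1\le65/16$. At spread $0.21$ the Lagrangian is concave in $z$ and stationary at $u^*$, so it is maximal there. Comparing its values at $u$ and $u^*$ gives
$$\lambda\big(J(u)-J(u^*)\big)\ge\phi L(h^2-198^2)-5\,(0.21-\kappa)_+\ge(0.011-0.0065)(h-198)\ge0.$$
So the unique solution has the unequal ratios $u^*$. Its locations are $x_1\approx14.73$ km and $x_2\approx27.37$ km.

## 4 Discussion of the Inlet Pressure

The condition $p_0=p_{\max}$ in Theorem 4 (ii) cannot be relaxed to include any smaller value. Below $p_{\max}$, some stations can be put at the inlet to raise the pressure to its upper bound. Their optimal number jumps as $L$ varies.

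**Theorem 8.** *Let $p_0\in[p_{\min},p_{\max})$, $\alpha\in(0,1)$, $\mu>0$ and $c(u)=u^2$. For every sufficiently large $N$ there is a length $L$ such that (OPT), with a Gaussian load of mean $\mu$ and standard deviation $N^{-3}$, needs compression and has two solutions with different ratios.*

*Proof.* Put $\delta=-\log Q_0>0$, and consider the lengths given by
$$\phi\mu^2L=1-a+y,\qquad y\in Y=[\delta/10,\,10\delta].$$
All estimates refer to $N\to\infty$ and are uniform in $y\in Y$. Write $z_i=\log u_i$ and $Z=\log Q_N$, so that $\sum_iz_i=\delta+Z$.

*Step 1: an upper bound for the cost.* Since $\sum_ie_iQ_i=Q_N-Q_0$, we have
$$\Lambda(u,0)=Q_0-a+\sum_i(Q_i-Q_{i-1})\min\{1,1/Q_i\}.$$
The sum is a lower Riemann sum for $\int_{Q_0}^{Q_N}\min\{1,1/Q\}\,dQ$. The substitution $Q=Q_ie^{-\eta}$ shows that the error on the $i$-th interval is at most $\int_0^{z_i}(1-e^{-\eta})\,d\eta\le z_i^2/2$. Hence, for $Q_N\ge1$,
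$$1-a+Z-\tfrac12\sum_iz_i^2\le\Lambda(u,0)\le1-a+Z.\tag{18}$$

Take equal ratios with $Z=y+(\delta+y)^2/(2N)+N^{-3/2}$, and take $[l,h]=[\mu-N^{-2},\mu+N^{-2}]$. The probability of this interval tends to $1$, and $\kappa=O(N^{-2})$. Also $G_i\to a-1<0$. By (18) the triple is admissible for large $N$. Its cost gives
$$J^*-N\le2(\delta+y)+\frac{3(\delta+y)^2+o(1)}N.\tag{19}$$

*Step 2: estimates for solutions.* For large $N$, every admissible design serves some load $b\ge\mu-N^{-2}$. By (2) it has $Q_N>1$. In particular, compression is needed.

Consider a solution and its optimal triple. By (6) and (18),
$$Z\ge y+\kappa\beta-O(N^{-2}).$$
Together with (19) and $u_i^2-1\ge2z_i+2z_i^2$, this gives
$$Z=y+O(N^{-1}),\qquad 2\kappa\beta+2\sum_iz_i^2\le\frac{3(\delta+y)^2+o(1)}N.\tag{20}$$
By (18), $\beta\ge e^Z-1-Z$, which is bounded away from $0$. So $\kappa\to0$ and $\max_iz_i\to0$. For large $N$ it follows that
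$$G_i<0\ \text{ for all }i,\qquad \frac{\partial\Lambda}{\partial z_N}=\frac\rho{u_N}-\kappa Q_N>0.\tag{21}$$

All ratios exceed $1$. Otherwise we could remove an idle station and split a station with ratio $u>1$ into two stations at the same point, each with ratio $\sqrt u$. This preserves the served loads and changes the cost by $-(u-1)^2<0$.

Let $j$ be the index with $Q_j\le1<Q_{j+1}$. Then $\sum_{i\le j}z_i=\delta+o(1)$ and $\sum_{i>j}z_i=y+o(1)$. By (20) and the Cauchy–Schwarz inequality,
$$\frac jN\ge\frac{2\delta^2}{3(\delta+y)^2}-o(1),\qquad \frac{N-j}N\ge\frac{2y^2}{3(\delta+y)^2}-o(1).\tag{22}$$
Thus $6\le j\le N-6$ for large $N$. Moreover $j>N/2$ if $y=\delta/10$, and $j<N/2$ if $y=10\delta$.

*Step 3: every solution has $Q_j=1$.* Suppose that $Q_j<1$. Near $u$ we then have
$$\Lambda=-a-\kappa Q_N+\rho\Big(Q_j+\sum_{i>j}e_i\Big).$$
Add $\varepsilon$ to $u_i^2$ for $j-5\le i\le j$, and subtract $\varepsilon$ from $u_i^2$ for $j+1\le i\le j+6$. The cost is unchanged. For small $|\varepsilon|$ the conditions $u_i>1$ and $G_i<0$ persist.

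We know that $u_i\to1$, $Q_j\to1$ and $\kappa\to0$. So the second derivative of $\Lambda$ at $\varepsilon=0$ tends to that of $(1+\varepsilon)^3-6(1-\varepsilon)^{-1/2}$, which is $3/2>0$. For large $N$, some small $\varepsilon$ therefore increases $\Lambda$ strictly. This contradicts (6).

*Step 4: a connectedness argument.* Fix a large $N$. Let $y_n\to y$, and let solutions for $y_n$ converge to a design. This design is admissible for $y$, by the upper semicontinuity noted in the proof of Lemma 2.

It is also optimal. Indeed, take an optimal triple for $y$ as in Step 2 and raise $u_N$ by an arbitrarily small amount. By (21), the new triple is admissible for all $y_n$ close to $y$. Hence $\limsup_nJ^*(y_n)\le J^*(y)$.

Let $Y_+$ be the set of $y\in Y$ for which some solution has $Q_j=1$ with $j>N/2$. Define $Y_-$ in the same way with $j\le N/2$. By compactness and the preceding argument, both sets are closed. They cover $Y$ by Step 3, and both are nonempty by (22). Since $Y$ is connected, they have a common point. The two solutions at this point have different ratios, because the $Q_i$ of a solution are strictly increasing in $i$. $\square$

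## 5 Conclusion and Open Problems

For a feasible problem that needs compression, and under (C) and (D), the optimal design is unique at every probability level if there is one station or if the inlet pressure is maximal. With quadratic cost, $p_{\max}$ is the only inlet pressure for which uniqueness holds for all numbers of stations, all lengths and all Gaussian loads.

Theorem 8 uses many stations. It does not decide, for example, the case of two stations with a Gaussian load and $p_0<p_{\max}$. The quadratic growth bound in (C) enters only in Part VI of the proof, and we have not determined the largest possible exponent. Finally, our results concern one scalar source of uncertainty. With independent loads at several nodes the served set is no longer an interval, and the reduction of Section 2 does not apply.
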